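# Minimax Regret of Kernel Mean Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage estimators of a kernel mean are usually compared with an oracle that multiplies the empirical mean by the best constant. The known bounds on the excess risk over this oracle, first $O(n^{-3/2})$ and later $O(n^{-2})$, hold for a fixed distribution as $n\to\infty$. We determine the order of the excess risk in the worst case over all distributions. For the Gaussian kernel and its relatives, the best worst-case excess risk of a data-dependent multiple of the empirical mean is $(25\sqrt5/54+o(1))n^{-3/2}$. The $n^{-2}$ rate therefore cannot be made uniform by any choice of shrinkage parameter. We show that one additional term, built from the empirical covariance operator, removes this barrier. The resulting estimator has excess risk $O(n^{-2})$ uniformly over all distributions for every bounded nonnegative kernel, and this rate is optimal among all estimators. For the Gaussian kernel, in any dimension and with any bandwidth, the optimal asymptotic constant lies between 2 and 4.

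## 1 Introduction

Let $k$ be a kernel on a space $\mathcal X$, with reproducing kernel Hilbert space (RKHS) $\mathscr H$. Given an i.i.d. sample $x_1,\dots,x_n$ from $\mathbb P$, the kernel mean and its empirical estimator are
$$\mu=\int k(\cdot,x)\,d\mathbb P(x),\qquad \hat\mu=\frac1n\sum_{i=1}^nk(\cdot,x_i).$$
Write $\Delta=\mathbb E\|\hat\mu-\mu\|^2$. Building on James and Stein (1961), Muandet et al. (2016) studied the estimators $(1-\alpha)\hat\mu$. Their risk $\Delta_\alpha$ is smallest at $\alpha_*=\Delta/(\Delta+\|\mu\|^2)$, where it equals $(1-\alpha_*)\Delta$. Since $\alpha_*$ is unknown, the quantity to control is the *regret*
$$\operatorname{Reg}(\tilde\mu,\mathbb P)=\mathbb E\|\tilde\mu-\mu\|^2-\Delta_{\alpha_*}$$
of an estimator $\tilde\mu$ computed from the data.

Muandet et al. (2016, Theorem 7) proved that a plug-in estimator, B-KMSE, has regret $O(n^{-3/2})$ under Bernstein moment conditions. Utpala and Sriperumbudur (2022, Theorem 2) improved the rate to $O(n^{-2})$ and extended it to U-statistics. These two results are the closest to ours. Both are asymptotic statements about a fixed $\mathbb P$ with $\mu\neq0$. Shrinkage, however, removes a fixed fraction of the risk only when $\|\mu\|^2=O(\Delta)$, and a fixed distribution leaves that regime as $n$ grows. Within it, the regret of B-KMSE can be of order $1/n$ (Remark 8). We therefore ask for bounds that are uniform in $\mathbb P$.

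Other work addresses neighbouring questions. Tolstikhin et al. (2017) found the minimax rate of the estimation error itself. Wang et al. (2014) and Bodnar et al. (2019) obtained asymptotically optimal linear shrinkage of high-dimensional means. Blanchard et al. (2024) bounded the relative risk of convex combinations of empirical means, approaching an oracle as the effective dimension grows. The idea of using the covariance operator to shrink different directions by different amounts appears in the spectral estimators of Muandet et al. (2014, 2016), for which consistency and convergence rates were proved.

Our main upper bounds use the leave-one-out method for expected loss bounds, as in Forster and Warmuth (2002). That an estimator outside a comparison class can compete with the class better than estimators inside it is also familiar from learning theory; see, e.g., Mourtada and Gaïffas (2022).

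### 1.1 Contributions

1. In Section 2.2 we introduce a covariance-corrected shrinkage estimator. It satisfies a finite-sample oracle inequality for every kernel and every $n\ge2$, assuming only $\mathbb Ek(x,x)^2<\infty$ (Theorem 1).
2. In Section 2.3 we deduce that its regret is $O(n^{-2})$ uniformly over all distributions. This holds for all bounded nonnegative kernels and for a class of translation invariant kernels that may change sign (Corollary 3). For nonnegative kernels with $k(x,x)=1$, Theorem 4 gives an explicit bound of the form $(4+o(1))\Delta/n$.
3. In Section 3 we show that no estimator has a better uniform rate. For kernels such as the Gaussian, the constant 4 is optimal within a factor of two (Theorem 6).
4. For the same kernels we find the exact asymptotic minimax regret of scalar shrinkage, $\frac{25\sqrt5}{54}n^{-3/2}$ (Theorem 7). Hence no estimator of the form $(1-\hat\alpha)\hat\mu$ satisfies any of the bounds in items 1 and 2.

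## 2 Covariance-Corrected Shrinkage Estimators

### 2.1 Definitions & Notation

Throughout, $k$ is a continuous kernel on a separable topological space, so $\mathscr H$ is separable, and $n\ge2$. The letter $C$ denotes a universal constant that may change from line to line. For $x\sim\mathbb P$ put $\xi=k(\cdot,x)-\mu$ and
$$\Sigma=\mathbb E[\xi\otimes\xi],\qquad M_4=\mathbb E\|\xi\|^4,\qquad \theta=\mathbb E\|\hat\mu\|^2=\Delta+\|\mu\|^2 .$$
Then $\Delta=\operatorname{tr}\Sigma/n$ and $\Delta_\alpha-\Delta=\alpha^2\theta-2\alpha\Delta$. Since $\Sigma\preceq\mathbb E[k(\cdot,x)\otimes k(\cdot,x)]$, we have
$$\|\Sigma\|_{\rm HS}^2\le\mathbb E\,k(x,\tilde x)^2,\tag{1}$$
where $\tilde x$ is an independent copy of $x$.

For a bounded kernel, the *minimax regret* is
$$\mathcal R_n(k)=\inf_{\tilde\mu}\sup_{\mathbb P}\operatorname{Reg}(\tilde\mu,\mathbb P),$$
taken over all estimators and all Borel probability measures. We write $\mathcal R_n^{\rm sc}(k)$ when the infimum is restricted to *scalar* estimators $\hat q\hat\mu$, where $\hat q$ is any real-valued statistic.

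Some results use the following conditions.

- **(K1)** $k(x,y)\ge0$ and $k(x,x)=1$ for all $x,y$.
- **(K2)** For every $M\in\mathbb N$ and $\varepsilon>0$ there are $z_1,\dots,z_M\in\mathcal X$ with $|k(z_i,z_j)|\le\varepsilon$ for $i\ne j$.

Both hold for the normalized Gaussian, Laplacian, Matérn and inverse multiquadric kernels on $\mathbb R^d$, for any $d$ and any bandwidth.

### 2.2 The Estimator and Its Oracle Inequality

The operator
$$\hat\Gamma=\frac1{n(n-1)}\sum_{i=1}^n(k(\cdot,x_i)-\hat\mu)\otimes(k(\cdot,x_i)-\hat\mu)$$
is unbiased for the covariance of $\hat\mu$, so $\hat\Delta=\operatorname{tr}\hat\Gamma$ is unbiased for $\Delta$. Let $\hat S=\max\{\|\hat\mu\|^2,\hat\Delta\}$. For $c\ge0$ define
$$\tilde\mu_c=(1-\hat\alpha)\hat\mu+c\,\hat h,\qquad \hat\alpha=\frac{\hat\Delta}{\hat S},\qquad \hat h=\frac{\hat\Gamma\hat\mu}{\hat S},\tag{2}$$
with $\hat\alpha=1$ and $\hat h=0$ when $\hat S=0$. Equivalently, $\tilde\mu_c=\sum_i\beta_ik(\cdot,x_i)$ with
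$$\beta_i=\frac1n\left(1-\hat\alpha+c\,\frac{\hat\mu(x_i)-\|\hat\mu\|^2}{(n-1)\hat S}\right).$$
The correction moves weight towards the sample points at which $\hat\mu$ is large. Only the diagonal and the row sums of the Gram matrix are needed, so the cost is $O(n^2)$.

**Theorem 1.** *Suppose $\mathbb Ek(x,x)^2<\infty$ and $\Sigma\ne0$. For every $n\ge2$,*
$$\mathbb E\|\tilde\mu_3-\mu\|^2\le\min_\alpha\Delta_\alpha+\frac C{n^2}\left(\frac{M_4}{\operatorname{tr}\Sigma}+\frac{\|\Sigma\|_{\rm HS}^2}{\Delta+\|\mu\|^2}\right).\tag{3}$$

**Proof.** See Section 4.2. ∎

**Remark 2.** (i) If $\Sigma=0$, then $\tilde\mu_c=\mu$ almost surely.

(ii) For a fixed $\mathbb P$ with $\mu\ne0$, (3) gives the rate of Utpala and Sriperumbudur (2022), with a fourth moment of the feature map in place of Bernstein conditions.

(iii) The proof uses only the Hilbert space structure. Shrinkage towards a fixed $f^*\in\mathscr H$ is covered by applying it to the vectors $k(\cdot,x_i)-f^*$.

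### 2.3 Consequences of Theorem 1

For many kernels a small $\|\mu\|$ forces a small $\|\Sigma\|_{\rm HS}$. This makes (3) uniform in $\mathbb P$.

**Corollary 3.** *Suppose $\sup_xk(x,x)\le\kappa$ and, for some $L<\infty$,*
$$\mathbb Ek(x,\tilde x)^2\le L\,\mathbb Ek(x,\tilde x)\quad\text{for all }\mathbb P.\tag{4}$$
*Then for all $n\ge2$,*
$$\sup_{\mathbb P}\operatorname{Reg}(\tilde\mu_3,\mathbb P)\le\frac{C(\kappa+L)}{n^2}.$$
*Condition (4) holds in each of the following cases.*

*(i) $k\ge0$. Here $L=\kappa$.*

*(ii) $k(x,y)=\psi(x-y)$ on $\mathbb R^d$, the spectral measure of $\psi$ dominates a positive multiple of Lebesgue measure near the origin, and $\Psi=\sum_{l\in\mathbb Z^d}\sup_{l+[-1,1]^d}\psi^2<\infty$.*

**Proof.** Since $\|\xi\|^2\le4\kappa$, we have $M_4\le4\kappa\operatorname{tr}\Sigma$. By (1) and (4), $\|\Sigma\|^2_{\rm HS}\le L\|\mu\|^2$. The bound now follows from (3). In case (i), $k^2\le\kappa k$.

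For (ii) we adapt Wiener's classical argument for functions with nonnegative Fourier transform. Let $\varphi(x)=a\prod_{j=1}^d(\sin(bx_j)/(bx_j))^2$. Its spectral density is bounded and supported in $[-2b,2b]^d$. We may therefore choose $b\in(0,1]$ and then $a>0$ so that $\psi-\varphi$ is positive definite. Also $\varphi\ge0$, and $\varphi\ge a'>0$ on $[-1,1]^d$. With $P_j=\mathbb P(j+[0,1)^d)$ for $j\in\mathbb Z^d$,
$$\mathbb Ek(x,\tilde x)\ge\mathbb E\varphi(x-\tilde x)\ge a'\sum_jP_j^2.$$
On the other hand, $\sum_jP_{j+l}P_j\le\sum_jP_j^2$ for each $l$, so $\mathbb Ek(x,\tilde x)^2\le\Psi\sum_jP_j^2$. ∎

Case (ii) includes the sinc kernel. Boundedness alone is not enough for a uniform $n^{-2}$ rate, whichever estimator is used.

**Example 1 (Linear kernel).** Let $k(x,y)=xy$ on $\{-1,1\}$. Suppose some estimator had worst-case regret $o(1/n)$ along a subsequence. Under the symmetric law the oracle has zero risk, so $\sqrt n\,\tilde\mu\to0$ in probability. By contiguity the same holds under the law with mean $n^{-1/2}$. There the risk is then at least $(1-o(1))/n$, while the oracle risk is $(1/2+o(1))/n$. This is a contradiction, so $\liminf_n n\mathcal R_n(k)>0$.

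### 2.4 Explicit Constants for Normalized Kernels

**Theorem 4.** *Assume (K1). Let $n\ge64$ and $2+8/\sqrt n\le c\le3$. For every $\mathbb P$,*
$$\mathbb E\|\tilde\mu_c-\mu\|^2\le\min_\alpha\Delta_\alpha+2c\left(1+\frac{16}{\sqrt n}\right)\frac\Delta n.\tag{5}$$

**Proof.** See Section 4.3. ∎

**Remark 5.** (i) Under (K1), $\Delta=(1-\|\mu\|^2)/n$. The regret is thus at most $18/n^2$ for $c=3$, and at most $(4+O(n^{-1/2}))/n^2$ for $c=2+8/\sqrt n$. Neither bound depends on the distribution, the dimension or the bandwidth.

(ii) Put $L_n=2c(1+16/\sqrt n)$. By (5), $\tilde\mu_c$ has strictly smaller risk than $\hat\mu$ whenever $n\alpha_*>L_n$, that is, whenever
$$\frac{\|\mu\|^2}{1-\|\mu\|^2}<\frac1{L_n}-\frac1n .$$
This covers $\|\mu\|^2\le1/27$ for every $n\ge64$. For $c=2+8/\sqrt n$ the threshold on $\|\mu\|^2$ tends to $1/5$. Muandet et al. (2016, Theorem 5) obtain dominance on similar classes with a deterministic $\alpha$ chosen for the class, which does not adapt to $\alpha_*$.

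### 2.5 Connection to the James–Stein Estimator

A Gaussian calculation explains the form of (2); it is not used in the proofs. Let $X\sim\mathcal N(\mu,\Gamma)$ in $\mathbb R^d$, $d\ge3$, with known nonsingular $\Gamma$, and let $\Delta=\operatorname{tr}\Gamma$. By Stein's (1981) identity, the estimator $X-(\Delta I-c\Gamma)X/\|X\|^2$ has risk
$$\Delta+\mathbb E\left[\frac{2c\operatorname{tr}\Gamma^2-\Delta^2}{\|X\|^2}+\frac{(4-2c)\Delta\langle X,\Gamma X\rangle-c(4-c)\|\Gamma X\|^2}{\|X\|^4}\right].$$
When $c=0$, estimating the shrinkage factor costs the term in $\langle X,\Gamma X\rangle$. This term is large when $\mu$ points along a direction of high variance. When $2\le c\le4$, the second fraction is nonpositive, and the cost involves only $\operatorname{tr}\Gamma^2$.

Operators of the form $(\operatorname{tr}\Gamma)I-2\Gamma$ are classical in minimax estimation of a normal mean (Bock, 1975; Stein, 1981). In our proofs, an identity for $n+1$ exchangeable points takes the place of Gaussian integration by parts.

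## 3 Minimax Regret

We first consider arbitrary estimators.

**Theorem 6.** *(i) Suppose $\sup_xk(x,x)\le\kappa$ and $\sigma=\|k(\cdot,z_0)-k(\cdot,z_1)\|^2>0$ for some $z_0,z_1\in\mathcal X$. Then for all $n$,*
$$\mathcal R_n(k)\ge\frac{\sigma^3}{768\,\kappa^2n^2}.$$
*In particular, $\mathcal R_n(k)\asymp n^{-2}$ for every nonconstant kernel covered by Corollary 3.*

*(ii) Under (K1) and (K2),*
$$2\le\liminf_{n\to\infty}n^2\mathcal R_n(k)\le\limsup_{n\to\infty}n^2\mathcal R_n(k)\le4.$$

**Proof.** See Section 4.4. ∎

Restricting to scalar estimators costs a factor of order $\sqrt n$.

**Theorem 7.** *Under (K1) and (K2),*
$$\lim_{n\to\infty}n^{3/2}\,\mathcal R_n^{\rm sc}(k)=\frac{25\sqrt5}{54}.$$
*The limit is attained by the uncorrected estimator $\tilde\mu_0$.*

**Proof.** See Section 4.5. ∎

**Remark 8.** (i) The lower bound applies to B-KMSE and R-KMSE of Muandet et al. (2016), and to every other rule for choosing $\alpha$ from the data. The hard distributions put mass about $\sqrt{5/n}$ on one point and spread the rest thinly. Their kernel mean is nearly parallel to the leading eigenvector of $\Sigma$.

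(ii) B-KMSE uses the parameter $\hat\Delta/(\hat\Delta+\|\hat\mu\|^2)$ and has a still larger worst-case regret. Fix $n$, let $\mathbb P$ be uniform on the points in (K2), and let $\varepsilon\to0$ and $M\to\infty$. Then $\|\mu\|\to0$, while $\hat\Delta$ and $\|\hat\mu\|^2$ tend to $1/n$ in probability. The regret tends to $1/(4n)$.

## 4 Proofs

### 4.1 A Leave-One-Out Reduction

Let $N=n+1$ and $y_i=k(\cdot,x_i)$, where $x_1,\dots,x_N$ are i.i.d. from $\mathbb P$. In Sections 4.1–4.3, sums run over $1,\dots,N$ and $\operatorname{av}=N^{-1}\sum_i$. Put
$$m=\operatorname{av}y_i,\qquad w_i=\frac{y_i-m}n,\qquad\Gamma=\sum_iw_i\otimes w_i,$$
so that $\sum_iw_i=0$.

Let $m_i,\Gamma_i,\delta_i,S_i,\alpha_i,h_i$ be the values of $\hat\mu,\hat\Gamma,\hat\Delta,\hat S,\hat\alpha,\hat h$ on the $n$ points other than $x_i$. Let $D_i=\|m_i\|^2$ and $U_i=D_i-\delta_i$, so that $S_i=\delta_i+(U_i)_+$. Write $\delta,D,U$ for the averages of $\delta_i,D_i,U_i$. We also use
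$$a_i=\|w_i\|^2,\qquad u_i=\langle w_i,m\rangle,\qquad p_i=\langle w_i,m_i\rangle,\qquad v_i=\langle m_i,\Gamma_im_i\rangle\ge0,$$
$$\bar a=\operatorname{av}a_i,\qquad A=\sum_ia_i^2,\qquad v=\sum_iu_i^2=\langle m,\Gamma m\rangle,\qquad G=\operatorname{tr}\Gamma^2,\qquad\lambda=\|\Gamma\|_{\rm op}.$$

The formulas for deleting one point from a mean and from a covariance give
$$m_i=m-w_i,\qquad y_i-m_i=Nw_i,\qquad\Gamma_i=\frac{n\Gamma-Nw_i\otimes w_i}{n-1}.$$
Hence $\delta=\operatorname{tr}\Gamma=N\bar a$, $D=\|m\|^2+\bar a$, $p_i=u_i-a_i$, and
$$\delta_i-\delta=-\frac N{n-1}(a_i-\bar a),\qquad U_i-U=-2u_i+\frac{2n}{n-1}(a_i-\bar a),\tag{6}$$
$$(n-1)\Gamma_im_i=n\Gamma m-n\Gamma w_i-Np_iw_i,\tag{7}$$
$$(n-1)\operatorname{av}v_i=nv+\frac nNG-\sum_ip_i^2 .\tag{8}$$
We will often use the elementary bounds
$$a_i\le\lambda\le\delta,\qquad\max\{A,\lambda^2\}\le G\le\lambda\delta,\qquad v\le\lambda D.\tag{9}$$

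**Lemma 9.** *We have $\operatorname{Reg}(\tilde\mu_c,\mathbb P)\le\mathbb ET$, where $T=T_1+T_2+T_3+T_4$ and*
$$T_1=-\sum_i\alpha_i(U_i-U),\qquad T_2=-2c\operatorname{av}\alpha_i\langle m_i,h_i\rangle,$$
$$T_3=-2c\sum_i\langle w_i,h_i\rangle,\qquad T_4=c^2\operatorname{av}\|h_i\|^2 .$$

**Proof.** The vector $y_i$ has mean $\mu$ and is independent of the other points. Therefore
$$\mathbb E\|\tilde\mu_c-\mu\|^2-\Delta=\mathbb E\operatorname{av}\left[\|Nw_i+\alpha_im_i-ch_i\|^2-\|Nw_i\|^2\right].$$
By (6), $2Np_i=-2\delta_i-N(U_i-U)$. Expanding the square shows that the right side equals
$$\mathbb E\operatorname{av}[\alpha_i^2D_i-2\alpha_i\delta_i]+\mathbb ET.$$
Now $\alpha_i$ minimizes $\alpha^2D_i-2\alpha\delta_i$ over $\alpha\in[0,1]$. The first expectation is thus at most $\alpha_*^2\theta-2\alpha_*\Delta=\Delta_{\alpha_*}-\Delta$. ∎

### 4.2 Proof of Theorem 1

Let $c=3$ and $S=\delta+U_+=\max\{D,\delta\}$. We first prove that every configuration of points satisfies
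$$T\le C\left(\frac A\delta+\frac GS\right).\tag{10}$$
If $\delta=0$, then $T=0$ and we read both ratios as zero. Assume $\delta>0$ and put $\alpha=\delta/S$.

**Preliminary bounds.** By (6),
$$|\delta_i-\delta|\le3|a_i-\bar a|,\quad|U_i-U|\le2|u_i|+4|a_i-\bar a|,\quad|S_i-S|\le2|u_i|+7|a_i-\bar a|.\tag{11}$$
Since $\sum_i(a_i-\bar a)^2\le A$ and $v,A\le\lambda S$, it follows that $\sum_i(S_i-S)^2\le81\lambda S$.

We have $T_1=\sum_i(\alpha-\alpha_i)(U_i-U)$ and
$$S(\alpha-\alpha_i)=(1-\alpha_i)(\delta-\delta_i)+\alpha_i\big((U_i)_+-U_+\big).$$
With (11) and the Cauchy–Schwarz inequality, this yields
$$ST_1\le4v\max_i\alpha_i+C(\sqrt{vA}+A).\tag{12}$$

Next, $Sh_i=\Gamma_im_i+(S-S_i)h_i$. By (7),
$$-(n-1)\sum_i\langle w_i,\Gamma_im_i\rangle=nG+N\sum_ia_ip_i\le nG+N\sqrt{vA}.$$
Consequently
$$ST_3\le12G+18\sqrt{vA}+54\sqrt{\lambda S}\,\Big(\sum_i\langle w_i,h_i\rangle^2\Big)^{1/2}.\tag{13}$$

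Finally, $\Gamma_i\preceq2\Gamma$ and $\|\Gamma_i\|_{\rm op}\le\delta_i\le S_i$. So whenever $S_i>0$,
$$\|h_i\|^2\le\|\Gamma_i\|_{\rm op}^2/S_i\le\min\{2\lambda,\,4G/S_i\}.\tag{14}$$

Let $\eta=10^{-3}$.

**Case 1: $\max_ia_i>\eta^2\delta$.** We have $T_2\le0$ and $\sum_i\langle w_i,h_i\rangle^2\le2\lambda\delta$. Thus (9) and (12)–(14) give $T\le C\lambda\le C\delta$. Since $A>\eta^4\delta^2$, (10) follows.

**Case 2: $\max_ia_i\le\eta^2\delta$.** Here $N\ge\eta^{-2}$, $|a_i-\bar a|\le\eta^2\delta$ and $|u_i|\le\eta S$. By (11), both $S_i/S$ and $\alpha_i/\alpha$ lie in $[0.99,1.01]$. By (8) and $\sum_ip_i^2\le2v+2A$, we have $\operatorname{av}v_i\ge0.99v-A$. Hence
$$ST_2=-6\operatorname{av}\frac{S\alpha_iv_i}{S_i}\le-5.8\,\alpha\operatorname{av}v_i\le-5.7\,\alpha v+6A.\tag{15}$$
To bound the sum in (13), observe from (9) that
$$\sum_i\langle w_i,\Gamma m\rangle^2\le\lambda^3S\le\lambda SG,\qquad\sum_i\langle w_i,\Gamma w_i\rangle^2\le\lambda^2A\le\lambda SG,$$
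$$\sum_ia_i^2p_i^2\le A\max_i(a_iD_i)\le1.01\lambda SG .$$
So (7) gives $\sum_i\langle w_i,h_i\rangle^2\le C\lambda G/S$. The last term of (13) is therefore at most $C\lambda\sqrt G\le CG$. Also $ST_4\le CG$ by (14). Adding the four bounds, and using $4\max_i\alpha_i\le4.04\alpha$ and $A\le G$, we obtain
$$ST\le-\alpha v+C\sqrt{vA}+CG\le\frac{C^2A}{4\alpha}+CG .$$
Since $\alpha S=\delta$, this proves (10).

It remains to take expectations. Let $\xi_i=y_i-\mu$, $\bar\xi=\operatorname{av}\xi_i$ and $B=\|\Sigma\|^2_{\rm HS}/n^2+M_4/n^3$.

**Bound on $\mathbb E[A/\delta]$.** Since $nw_i=\xi_i-\bar\xi$, we have $\mathbb EA\le16NM_4/n^4$. The variable $n\delta$ is the U-statistic with kernel $\frac12\|\xi_1-\xi_2\|^2$, and this kernel has second moment at most $4M_4$. A U-statistic of order two on $N$ points has variance at most $2/N$ times the variance of its kernel (Hoeffding, 1948). Thus $\mathbb E\delta=\Delta$ and $\operatorname{Var}\delta\le8M_4/n^3$. Using $A/\delta\le\delta$ and Chebyshev's inequality,
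$$\mathbb E\frac A\delta\le\frac{2\,\mathbb EA}\Delta+\frac\Delta2\Pr(\delta<\Delta/2)\le\frac{CM_4}{n^3\Delta}.\tag{16}$$

**Bound on $\mathbb E[G/S]$.** From $\Gamma\preceq n^{-2}\sum_i\xi_i\otimes\xi_i$ we get $\mathbb EG\le CB$. Moreover,
$$S\ge\|m\|^2=\|\mu\|^2+2\langle\mu,\bar\xi\rangle+\|\bar\xi\|^2,\qquad\|\mu\|^2+\mathbb E\|\bar\xi\|^2\ge2\theta/3 .$$
So $S<\theta/3$ requires $|\langle\mu,\bar\xi\rangle|>\theta/12$ or $\big|\|\bar\xi\|^2-\mathbb E\|\bar\xi\|^2\big|>\theta/6$. Direct expansion gives
$$\mathbb E\langle\mu,\bar\xi\rangle^4\le\|\mu\|^4\left(\frac{3\|\Sigma\|_{\rm op}^2}{N^2}+\frac{M_4}{N^3}\right)\le3\theta^2B,\qquad\operatorname{Var}\|\bar\xi\|^2\le\frac{2\|\Sigma\|_{\rm HS}^2}{N^2}+\frac{M_4}{N^3}\le2B.$$
By Markov's inequality, $\Pr(S<\theta/3)\le CB/\theta^2$. Since $G/S\le S$,
$$\mathbb E\frac GS\le\frac{3\,\mathbb EG}\theta+\frac\theta3\Pr(S<\theta/3)\le\frac{CB}\theta.\tag{17}$$
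Lemma 9, (10), (16) and (17) prove (3), because $\theta\ge\Delta=\operatorname{tr}\Sigma/n$. ∎

### 4.3 Proof of Theorem 4

Put $\varepsilon=2/\sqrt n\le1/4$, so that $2+4\varepsilon\le c\le3$.

**Consequences of (K1).** The number $U_i$ is the average off-diagonal entry of the Gram matrix without $x_i$. So $U_i\ge0$, $S_i=D_i$ and $\delta\le D$. Let $r_i=\langle y_i,m_i\rangle\in[0,\sqrt{D_i}]$. Then $\operatorname{av}r_i=U$, and
$$U_i=\frac{NU-2r_i}{n-1},\qquad D_i=\frac{1+(n-1)U_i}n\ge\frac1n,\qquad\delta_i=\frac{1-U_i}n=\frac{1-D_i}{n-1}.\tag{18}$$
The identity $\|m+nw_i\|=1$ gives $a_i=\bar a-2u_i/n$. Hence $e_i=D-D_i$ satisfies
$$e_i=\frac{2N}nu_i=\frac2n(r_i-U)=\frac{n-1}n(U-U_i).$$
In particular $D_i\le(1+2/n)D$. Set $t_i=e_i/D_i=D/D_i-1$. Then
$$-\frac2n\le t_i\le\frac{2}{n\sqrt{D_i}}\le\varepsilon,$$
so $|t_i|\le\varepsilon$. Also $(t_i)_+\le2(1+\varepsilon)r_i/(nD)$ and $U\le D$, which gives
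$$\operatorname{av}(D/D_i)^2\le1+(2+\varepsilon)\operatorname{av}(t_i)_+\le1+6/n.\tag{19}$$
Let $J=\sum_it_i$. Since $\sum_ie_i=0$,
$$\sum_i\frac1{D_i}=\frac{N+J}D,\qquad\sum_i\frac{e_i^2}{D_i}=DJ,\qquad0\le J\le(1+\varepsilon)\frac{4N^2v}{n^2D^2}.\tag{20}$$

Using (7), split $T_3=T_{31}+T_{32}+T_{33}$, where
$$T_{31}=\frac{2cN}{n-1}\sum_i\frac{a_ip_i}{D_i},\quad T_{32}=\frac{2cn}{n-1}\sum_i\frac{\langle w_i,\Gamma w_i\rangle}{D_i},\quad T_{33}=-\frac{2cn}{n-1}\sum_i\frac{\langle w_i,\Gamma m\rangle}{D_i}.$$

**Bound on $T_1+T_2+T_{31}$.** We show that this sum is nonpositive. By (18), $T_1=nJ/(n-1)^2$. We have $Na_i=\delta-e_i$ and $Np_i=\frac{n+2}2e_i-\delta$, so (20) gives
$$T_{31}=\frac c{(n-1)N}\left[-\frac{2N\delta^2}D-J\left(nU+\frac{2U^2}D\right)\right]\le-\frac{cn\,UJ}{(n-1)N}.$$
Let $\omega=(1-\frac N{n-1}U)_+$. Since $c\ge N^2/(n-1)^2$,
$$T_1+T_{31}\le\frac{n\omega J}{(n-1)^2}\le4(1+\varepsilon)\frac{N^2}{(n-1)^2}\cdot\frac{\omega v}{nD^2}.$$

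For $T_2$, note that $n\delta_i\ge\omega$ by (18). Also $\sum_ip_i^2=(1+2/n)^2v+\delta^2/N$, and $nG\ge\delta^2$ because $\Gamma$ has rank at most $n$. So (8) gives $\operatorname{av}v_i\ge\frac{n-2}{n-1}v$, and
$$T_2=-2c\operatorname{av}\frac{\delta_iv_i}{D_i^2}\le-\frac{2c\,(n-2)}{(1+2/n)^2(n-1)}\cdot\frac{\omega v}{nD^2}.$$

It therefore suffices to check that $c\ge2(1+\varepsilon)\gamma_n$, where
$$\gamma_n=\frac{(1+1/n)^2(1+2/n)^2}{(1-1/n)(1-2/n)}.$$
As a power series in $1/n$, $\gamma_n$ has positive coefficients. So $n(\gamma_n-1)$ decreases in $n$, and it is below 10 at $n=64$. Hence $\gamma_n\le1+10/n\le1+5\varepsilon/8$, and $2(1+\varepsilon)\gamma_n\le2+4\varepsilon\le c$.

**Bound on $T_{32}+T_{33}+T_4$.** Let $X=\|\Gamma m\|/D$ and $Y=\sqrt{G/D}$. By (9), $X\le Y$. First,
$$T_{32}\le2c\,\frac n{n-1}(1+\varepsilon)Y^2 .$$
Since $\sum_iw_i=0$ and $\sum_iu_iw_i=\Gamma m$,
$$\sum_i\frac{w_i}{D_i}=\sum_i\frac{e_iw_i}{DD_i}=\frac{2N}{nD^2}\Big(\Gamma m+\sum_it_iu_iw_i\Big).$$
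The last sum has norm at most $\varepsilon\sqrt{\lambda v}\le\varepsilon DY$. Thus
$$T_{33}\le-\frac{4cN}{n-1}(X^2-\varepsilon XY)\le c\,(-4X^2+4.13\,\varepsilon Y^2).$$

For $T_4$, apply Minkowski's inequality to (7). We use (19) together with
$$\sum_i\|\Gamma w_i\|^2=\operatorname{tr}\Gamma^3\le DG,\qquad\sum_i\frac{p_i^2a_i}{D_i^2}\le\sum_i\frac{a_i^2}{D_i}\le(1+\varepsilon)Y^2 .$$
The result is
$$(\operatorname{av}\|h_i\|^2)^{1/2}\le\frac{n+3}{n-1}X+\frac{\sqrt N}{n-1}\big(1+\varepsilon+\sqrt{1+\varepsilon}\big)Y\le1.07X+1.25\,\varepsilon Y.$$
Since $c\le3$, $X\le Y$ and $\varepsilon\le1/4$, it follows that $T_4\le c\,(4X^2+9.2\,\varepsilon Y^2)$. Altogether,
$$T\le c\left(\frac{2n}{n-1}(1+\varepsilon)+13.33\,\varepsilon\right)\frac GD.\tag{21}$$

**Bound on $G/D$.** The matrix $(n^2\langle w_i,w_j\rangle)$ is obtained by centering the rows and columns of $(k(x_i,x_j)-\|m\|^2)$. Centering does not increase the Frobenius norm, and $k^2\le k$. Hence
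$$n^4G\le\sum_{i,j}k(x_i,x_j)^2-N^2\|m\|^4\le N^2\|m\|^2(1-\|m\|^2).$$
Since $\delta=N(1-\|m\|^2)/n^2$ and $\|m\|^2\le D$, we get $G/D\le N\delta/n^2$.

For $n\ge64$ we have $N/(n-1)\le1+0.13\varepsilon$ and $N/n\le65/64$. So (21) gives $T\le c(2+16\varepsilon)\delta/n$. Lemma 9 and $\mathbb E\delta=\Delta$ complete the proof. ∎

### 4.4 Proof of Theorem 6

**Part (i).** Let $\mathbb P$ put mass $t$ on $z_1$ and $1-t$ on $z_0$. Then $\Delta=\sigma t(1-t)/n$. Since $\theta\le\kappa$, we have $\Delta_{\alpha_*}\le\Delta-\Delta^2/\kappa$.

Give $t$ the $\mathrm{Beta}(s/2,s/2)$ prior with $s=\sigma/(12\kappa)\le1/3$. Then
$$b:=\mathbb E[t(1-t)]=\frac s{4(s+1)}\ge\frac{3s}{16},\qquad\mathbb E[t^2(1-t)^2]=\frac{b(s+2)}{4(s+3)}\ge\frac b6 .$$
The Bayes risk for estimating $\mu$ is $\sigma b/(n+s)$. Therefore
$$\mathcal R_n(k)\ge\frac{\sigma b}{n+s}-\frac{\sigma b}n+\frac{\sigma^2b}{6\kappa n^2}\ge\frac{\sigma bs}{n^2}\ge\frac{\sigma^3}{768\kappa^2n^2}.$$

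For part (ii) and for Theorem 7 we reduce to a multinomial problem. There one observes $n$ draws from a probability vector $\pi$ on a finite set, with empirical frequencies $\hat\pi$, and the loss is squared Euclidean distance. The best fixed multiple of $\hat\pi$ has risk $f(\|\pi\|_2^2)$, where
$$f(\rho)=\frac{\rho(1-\rho)}{1+(n-1)\rho}.$$

**Lemma 10.** *Assume (K1) and (K2). For any prior on a finite-dimensional simplex, $\mathcal R_n(k)$ is at least the multinomial Bayes risk minus $\mathbb Ef(\|\pi\|_2^2)$. The same holds for $\mathcal R_n^{\rm sc}(k)$ when the Bayes risk is taken over estimators $\hat q\hat\pi$.*

**Proof.** For any $\varepsilon\in(0,1)$, choose points $z_j$ whose Gram matrix lies between $(1-\varepsilon)I$ and $(1+\varepsilon)I$. Let $\mathbb P$ put mass $\pi_j$ on $z_j$.

Projecting an estimator onto the span of the $k(\cdot,z_j)$ does not increase its loss. The coefficients of the projection form an estimator of $\pi$, and this estimator is $\hat q\hat\pi$ if the original one was $\hat q\hat\mu$. So the average risk is at least $1-\varepsilon$ times the relevant Bayes risk. The oracle risk is at most $(1+\varepsilon)f(\|\pi\|_2^2)$. Let $\varepsilon\to0$. ∎

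**Part (ii).** The upper bound follows from Remark 5(i). For the lower bound, fix $s>0$ and let $\pi$ be Dirichlet with $M$ parameters equal to $s/M$. Put $\rho_0=1/(s+1)$. The Bayes risk is
$$\frac{s(1-1/M)}{(s+1)(s+n)},$$
which tends to $f(\rho_0)$ as $M\to\infty$.

Let $\rho=\|\pi\|_2^2$. We use the Dirichlet moment formula $\mathbb E\prod_j\pi_j^{l_j}=\prod_j(s/M)_{l_j}/(s)_{\sum_jl_j}$, written with rising factorials. As $M\to\infty$ it gives
$$\mathbb E\rho\to\rho_0,\qquad\mathbb E\rho^2\to\frac{s+6}{(s+1)(s+2)(s+3)},\qquad\mathbb E\rho^3\to\frac{s^2+18s+120}{(s+1)\cdots(s+5)}.$$
Put $\zeta=\rho/\rho_0-1$ and $\nu_j=\lim_M\mathbb E\zeta^j$. Then $\nu_1=0$, and as $s\to\infty$,
$$\nu_2=2/s+O(s^{-2}),\qquad\nu_3=O(s^{-2}).$$

Polynomial division shows that $f(\rho)$ is an affine function of $\rho$ minus
$$\frac n{(n-1)^2(1+(n-1)\rho)}=\frac{n(s+1)}{(n-1)^2(s+n)}\cdot\frac1{1+\beta\zeta},\qquad\beta=\frac{n-1}{s+n}.$$
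For $z>-1$ we have $(1+z)^{-1}\ge1-z+z^2-z^3$. Lemma 10 with $M\to\infty$ therefore gives
$$\mathcal R_n(k)\ge\frac{n(s+1)}{(n-1)^2(s+n)}\,(\beta^2\nu_2-\beta^3\nu_3).$$
Thus $\liminf_nn^2\mathcal R_n(k)\ge(s+1)(\nu_2-\nu_3)$. The right side tends to 2 as $s\to\infty$. ∎

### 4.5 Proof of Theorem 7

Let $g(\tau)=4\tau^5/(1+\tau^2)^3$ for $\tau\ge0$. Its maximum is $g(\sqrt5)=25\sqrt5/54$.

**Lower bound.** In Lemma 10 take
$$\pi=\Big(t,\frac{1-t}M,\dots,\frac{1-t}M\Big),\qquad t\sim\mathrm{Beta}\big(s,s\sqrt{n/5}\big),$$
with $s>0$ fixed. Let $X$ be the count of the first category. The posterior of $t$ depends only on $X$. Define
$$\hat t=\frac Xn,\qquad Q=\frac{X^2+n-X}{n^2},\qquad\ell(q)=q^2Q-2q\hat tt+t^2 .$$
Since $\|\hat\pi\|_2^2\ge Q\ge1/n$, we have $\|q\hat\pi-\pi\|_2^2\ge\ell(q)-2|q|/M$. The Bayes multiplier $\langle\hat\pi,\mathbb E[\pi\mid X]\rangle/\|\hat\pi\|_2^2$ lies in $[0,n]$. So the Bayes risk over scalar estimators is at least
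$$\mathbb E\min_q\mathbb E[\ell(q)\mid X]-2n/M.$$
As $M\to\infty$, the oracle risk tends to $f(t^2)=\mathbb E[\ell(q_t)\mid t]$, where $q_t=nt^2/(1+(n-1)t^2)$. Up to a term free of $q$, $\ell(q)$ equals $(qQ-\hat tt)^2/Q$. Hence
$$\mathcal R_n^{\rm sc}(k)\ge\mathbb E\,\frac{\hat t^{\,2}\operatorname{Var}(t\mid X)-(q_tQ-\hat tt)^2}Q.\tag{22}$$

Now let $n\to\infty$. Put $\tau=\sqrt n\,t$, $\hat\tau=\sqrt n\,\hat t$ and $Z=n^{1/4}(\hat\tau-\tau)$. The variable $\tau$ converges in law to a Gamma variable $\tau_s$ with shape $s$ and mean $\sqrt5$, and each of its moments is bounded in $n$. We have $\mathbb E[Z^2\mid t]=\tau(1-t)$. Each moment of $Z$ is also bounded, because $\mathbb E[(X-nt)^{2j}\mid t]\le C_j(nt+(nt)^j)$.

The posterior variance is $\bar t(1-\bar t)/(n'+1)$, where $n'=n+s+s\sqrt{n/5}$ and $\bar t=(X+s)/n'$. Also $q_t=\tau^2/(1+\tau^2)+O(1/n)$. Substituting $\hat\tau=\tau+n^{-1/4}Z$ gives
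$$nQ=1+\hat\tau^2-\hat\tau/\sqrt n=1+\tau^2+o(1),\qquad n^{3/2}\operatorname{Var}(t\mid X)=\tau+o(1),$$
$$n^{1/4}(q_t\,nQ-\hat\tau\tau)=Z\tau\,\frac{\tau^2-1}{\tau^2+1}+o(1),$$
where the remainders tend to zero in $L^j$ for every $j<\infty$. Since $nQ\ge1$, we can pass to the limit in (22):
$$\liminf_{n\to\infty}n^{3/2}\mathcal R_n^{\rm sc}(k)\ge\mathbb E\left[\frac{\tau_s^3}{1+\tau_s^2}\left(1-\frac{(\tau_s^2-1)^2}{(\tau_s^2+1)^2}\right)\right]=\mathbb Eg(\tau_s).$$
As $s\to\infty$, the right side tends to $g(\sqrt5)$.

**Upper bound.** Fix $\mathbb P$. Put $\rho=\|\mu\|^2$, $\hat D=\|\hat\mu\|^2\ge1/n$ and $W=\hat D-\theta$, and note that $\theta=(1+(n-1)\rho)/n\ge1/n$. Under (K1), the multipliers used by $\tilde\mu_0$ and by the oracle are
$$\hat q=\frac n{n-1}-\frac1{(n-1)\hat D},\qquad q=\frac\rho\theta=\frac n{n-1}-\frac1{(n-1)\theta}.$$
With $\xi_i=k(\cdot,x_i)-\mu$ for $i\le n$, define the centered and uncorrelated variables
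$$F=\frac1n\sum_i\langle\xi_i,\mu\rangle,\qquad H=\frac1{n(n-1)}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle .$$
Then $W=\frac{n-1}n(2F+H)$ and $q\hat D-\langle\hat\mu,\mu\rangle=qW-F$. Expanding the two losses gives
$$\|\hat q\hat\mu-\mu\|^2-\|q\hat\mu-\mu\|^2=\frac{W(qW+H)}{(n-1)\theta\hat D}.\tag{23}$$

We have $0\le\mu(x)\le\sqrt\rho$ and $\mathbb E\mu(x)=\rho$, so $\operatorname{Var}\mu(x)\le\rho^{3/2}$. Together with (1), this gives
$$\mathbb EF^4\le\frac{4\theta^3}{n^2},\qquad\mathbb EH^2\le\frac{4\theta}{n^2},\qquad\mathbb EW^2\le\frac{4\rho^{3/2}}n+\frac{4\theta}{n^2}\le\frac{8\theta^{3/2}}n .$$

Fix $\varepsilon\in(0,1)$ and let $\mathcal B=\{\hat D<(1-\varepsilon)\theta\}$. Markov's inequality for $F^4$ and $H^2$ gives $\Pr(\mathcal B)\le C\varepsilon^{-4}/(n^2\theta)$. On $\mathcal B$ we have $|W|\le\theta$, so (23) is at most $2(\theta+|H|)$. By the Cauchy–Schwarz inequality, $\mathcal B$ contributes at most $C\varepsilon^{-4}n^{-2}$ to the regret.

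The complement of $\mathcal B$ contributes at most
$$\frac{q\,\mathbb EW^2+\sqrt{\mathbb EW^2\,\mathbb EH^2}}{(1-\varepsilon)(n-1)\theta^2}\le\frac1{1-\varepsilon}\left(\frac{4\rho^{5/2}}{n(n-1)\theta^3}+Cn^{-7/4}\right).$$
The first term in parentheses equals $n^2(n-1)^{-7/2}\,g\big(\sqrt{(n-1)\rho}\big)$. Therefore
$$\limsup_{n\to\infty}\,n^{3/2}\sup_{\mathbb P}\operatorname{Reg}(\tilde\mu_0,\mathbb P)\le\frac{g(\sqrt5)}{1-\varepsilon}.$$
Letting $\varepsilon\to0$ completes the proof. ∎

## 5 Conclusion and Discussion

For kernels such as the Gaussian, the worst-case regret against the shrinkage oracle is at least $1/(4n)$ for B-KMSE. It is of order $n^{-3/2}$ for the best scalar rule, and of order $n^{-2}$ for the best unrestricted estimator. The optimal rate is attained by the closed-form estimator (2), at the same computational cost as scalar shrinkage.

Several questions remain open. We have not determined the exact constant in Theorem 6(ii), which lies between 2 and 4, and we have not optimized the constant in Theorem 1. We also do not know whether condition (4) is necessary for a uniform $n^{-2}$ rate. The results here are theoretical, and the empirical performance of (2) has not been examined.

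## References

G. Blanchard, J.-B. Fermanian and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.

M. E. Bock. Minimax estimators of the mean of a multivariate normal distribution. *Annals of Statistics*, 3:209–218, 1975.

T. Bodnar, O. Okhrin and N. Parolya. Optimal shrinkage estimator for high-dimensional mean vector. *Journal of Multivariate Analysis*, 170, 2019. arXiv:1610.09292.

J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64:76–102, 2002.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

W. James and C. Stein. Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, pages 361–379, 1961.

J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *Journal of Machine Learning Research*, 23(31):1–49, 2022.

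K. Muandet, B. Sriperumbudur and B. Schölkopf. Kernel mean estimation via spectral filtering. In *Advances in Neural Information Processing Systems 27*, 2014. arXiv:1411.0900.

K. Muandet, B. Sriperumbudur, K. Fukumizu, A. Gretton and B. Schölkopf. Kernel mean shrinkage estimators. *Journal of Machine Learning Research*, 17:1–41, 2016. arXiv:1405.5505.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151, 1981.

I. Tolstikhin, B. K. Sriperumbudur and K. Muandet. Minimax estimation of kernel mean embeddings. *Journal of Machine Learning Research*, 18:1–47, 2017.

S. Utpala and B. K. Sriperumbudur. Shrinkage estimation of higher order Bochner integrals. arXiv:2207.06357, 2022.

C. Wang, T. Tong, L. Cao and B. Miao. Non-parametric shrinkage mean estimation for quadratic loss functions with unknown covariance matrices. *Journal of Multivariate Analysis*, 125, 2014. arXiv:1211.1456.
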